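# Graph Recovery in Conditional Random Fields with General Covariate Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential family conditional random fields (CRFs) describe how binary, count or continuous responses depend on one another given covariates. The recovery theorem of Yang, Ravikumar, Allen and Liu requires linear covariate functions, an incoherent design, and a sample size quadratic in the number of active covariates. We prove a recovery theorem for *arbitrary designs and any class of node covariate functions*, which also allows higher-order and covariate-dependent interactions. For a pairwise model of bounded width with $p$ responses and edge strength $\theta$, it needs $O(\theta^{-2}\log p)$ samples plus the approximate linear dimension of the class, summed over dyadic scales above $c\sqrt\theta$. The second term improves on first-order debiasing by a factor of about $1/\theta$. We obtain the minimax sample size up to constants for Hölder classes and high-dimensional sparse linear classes, and nearly matching bounds for every Hilbert ball. Under a tail condition, a polynomial-time procedure loses only logarithms and an arbitrarily small power of $1/\theta$.

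## 1 Introduction

A conditional random field models several responses jointly, given covariates. Its graph records which pairs remain dependent once the covariates and the other responses are accounted for. Yang, Ravikumar, Allen and Liu [1] built such models from univariate exponential families. Their main statistical result [1, Theorem 3] concerns pairwise models with $p$ responses and $q$ covariates, where each response has at most $d_y$ neighbors and depends linearly on at most $d_x$ covariates. To recover edges of magnitude at least $\theta$, it requires

$$n\gtrsim \frac{d_x\log q+d_y\log p}{\theta^2}+(d_x+d_y)^2\log(pq)\log^2\max\{n,p+q\}.\tag{1}$$

It also needs eigenvalue and incoherence conditions, and an exponential family model for the covariates. Higher-order CRFs and general covariate functions were left open.

How many samples should the covariates cost when only the graph is wanted? The proof of (1) estimates the covariate effects to accuracy $\theta$. First-order debiasing relaxes this to $\sqrt\theta$. We show that they need not be estimated even that well.

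Our aims are (a) to cover general CRFs without conditions on the geometry or distribution of the covariates, (b) to find the minimax sample size, and (c) to approach it in polynomial time. The table gives the cost of the covariates in a pairwise model of bounded width, to be added to $\theta^{-2}\log p$. Some logarithms are omitted from the two middle columns.

| Covariate functions | Theorem 3 of [1] | First-order debiasing | This paper |
|---|---|---|---|
| $\beta$-Hölder on $[0,1]^q$ | not covered | $\theta^{-1-q/(2\beta)}$ | $\theta^{-q/(2\beta)}$, optimal |
| Linear in all $q$ covariates | $q/\theta^2+q^2$ | $q/\theta$ | $q\log(1/\theta)$, optimal up to the logarithm |
| $d_x$-sparse, $q\ge d_x\theta^{-3}$ | $d_x\log q/\theta^2+d_x^2$ | $d_x\log q/\theta$ | $d_x\log(q/d_x)/\theta$, optimal |

The main tool is a decoupling inequality. We resample two responses separately, each given an approximately sufficient statistic. A resample may be at Rényi divergence $K\gg1$ from the correct law, and so far from it in total variation. Nevertheless, this shifts the normalized covariance statistic by only $O(K/n)$, where a direct change of measure would give $O(\sqrt{K/n})$.

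## 2 Conditional Graphical Models with General Covariate Functions

The design $x^{(1)},\dots,x^{(n)}$ is fixed and arbitrary. Random covariates are handled by conditioning. The response vectors $Y^{(i)}$ are independent, with laws

$$P(Y\mid x)\propto\exp\Big\{\sum_s f_s(x)B_s(Y_s)+\sum_j\alpha_j\,g_j(x)\prod_{r\in c_j}B_r(Y_r)+\sum_sC_s(Y_s)\Big\}.\tag{2}$$

The families $(B_s,C_s)$ are known and come from a fixed finite list of nondegenerate exponential families. The unknown functions $f_s$ lie in a known class $\mathcal F$. The functions $g_j$ and cliques $c_j$ form a known dictionary of at most $N$ terms, where $N\ge p$, and the $\alpha_j$ are unknown.

In the *pairwise model*, the $c_j$ are the pairs, $g_j=1$ and $N=p^2$. With linear $f_s$, this is the model of [1, Theorem 3], the intercept being counted as a covariate. The general form [1, Eq. (7)] with factors of size $k$ has $N\le(p+q)^k$.

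Put $\tau_{st}=\sum_{j:\,s,t\in c_j}|\alpha_j|$. We wish to recover $E=\{\{s,t\}:\tau_{st}>0\}$.

We identify functions with their vectors of sample values and multiply vectors entrywise. Let $\|\cdot\|$ be the Euclidean norm and $\|\cdot\|_n=\|\cdot\|/\sqrt n$. Define

$$z_{j,s}=g_j\prod_{r\in c_j\setminus\{s\}}B_r,\qquad w_{j,st}=g_j\prod_{r\in c_j\setminus\{s,t\}}B_r\qquad(s,t\in c_j),$$

$$a^{st}=f_s+\sum_{j:\,s\in c_j,\ t\notin c_j}\alpha_jz_{j,s},\qquad \Delta^{st}=\sum_{j:\,s,t\in c_j}\alpha_jw_{j,st}.$$

Fix known $\kappa\ge1$ and $\theta,\delta\in(0,1/2]$. The inequalities below that involve responses need only hold simultaneously with probability $1-\delta$.

**Condition 1** (Second moments). All of $\|B_s\|_n$, $\|z_{j,s}\|_n$ and $\|a^{st}\|_n$ are at most $\kappa$.

**Condition 2** (Edge strength). Every $\|w_{j,st}\|_\infty\le\kappa$. Every edge has $\theta\le\tau_{st}\le\kappa$ and $\|\Delta^{st}\|_n\ge\tau_{st}/\kappa$.

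**Condition 3** (Width). For every $s$, $\|f_s\|_n\le\kappa$ and $\sum_{j:\,s\in c_j}|\alpha_j|\le\kappa$.

In the pairwise model, Condition 2 says only that edge weights have magnitude in $[\theta,\kappa]$. In general it also prevents the terms of an edge from cancelling. For a pairwise model satisfying Condition 3, Condition 1 reduces, after enlarging $\kappa$, to bounded empirical second moments of the $B_s$. The responses themselves may be unbounded.

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\kappa$ and the list of families.

### 2.1 Measuring Covariate Functions

Let $m(\epsilon)$ be the least integer such that, on every design, some subspace of dimension at most $m(\epsilon)$ is within $\|\cdot\|_n$-distance $\epsilon$ of each $f\in\mathcal F$ with $\|f\|_n\le\kappa$. Thus $m(\epsilon)=0$ for $\epsilon\ge\kappa$. Our upper bound uses

$$M(\theta)=\sum_{j\ge0}m(2^j\sqrt\theta).$$

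Our lower bound uses $\operatorname{fat}(\epsilon)$, the largest number of points on which $\mathcal F$ realizes every vector with entries in $[-\epsilon,\epsilon]$.

For linear functions on $\mathbb R^q$, we have $m\le q$ and $\operatorname{fat}=q$, so $M(\theta)\le Cq\log(1/\theta)$. For the unit $\beta$-Hölder ball on $[0,1]^q$, piecewise Taylor polynomials give $m(\epsilon)=O(\epsilon^{-q/\beta})$. Disjoint bumps give $\operatorname{fat}(\epsilon)=\Omega(\epsilon^{-q/\beta})$ for small $\epsilon$.

## 3 Structure Learning under Arbitrary Designs

The neighborhood selection analyses [1, 2, 3] assume incoherence. Klivans and Meka [4] and Vuffray et al. [5] replace it by a width bound for discrete models, and Smedira et al. [6] treat continuous polynomial families. These three papers have no covariates.

Debiased edge estimators appear in [7, 8, 9, 10]. The closest to our problem is that of Chen et al. [8] for covariate-adjusted Gaussian models. It has remainder $(d_x\log q+d_y\log p)/n$ under eigenvalue conditions. Theorem 1(b) below is a version of this known first-order argument without design conditions, using the residual product studied in [11].

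Higher-order influence functions [12, 13] go beyond first order for smooth nuisance functions and i.i.d. covariates. For one coefficient, the jackknife reaches $n\approx q^{3/2}$ [14], and sharper debiasing reaches $n\approx q\log^2n$ in linear regression [15]. Both assume well-behaved random designs. Bonhomme et al. [16] treat nuisance parameters in blocks of bounded dimension. The Hölder exponent in our table is known from fixed-design variance estimation [17], where the nuisance enters the mean linearly and can be removed by differencing. In (2), it enters through a nonlinear link, together with possibly far more than $n$ other responses.

We test each pair $s,t$ separately. Let $U,V$ be their sufficient statistics over the samples where both are bounded by a constant. We draw $U'$ given a noisy summary of $U$, and $V'$ given one of $V$. Weak edges are detected by

$$T(w)=\sum_iw_i(U_i-U_i')(V_i-V_i'),\tag{3}$$

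where $w$ ranges over the normalized vectors $w_{j,st}$. A residual product detects strong edges.

**Theorem 1.** *Assume Conditions 1 and 2. In each of the following cases, there is an estimator that returns $E$ with probability at least $1-2\delta$.*

**(a)** *(General covariate functions) Condition 3 holds and*
$$n\ge C\big\{\theta^{-2}\log(N/\delta)+M(c\theta)\big\}.$$

**(b)** *(Sparse linear functions) The model is pairwise with degree at most $d_y$, each $f_s$ is a linear combination of at most $d_x$ of $q$ known functions, $1\le d_x\le q$, $1\le d_y\le p$, and*
$$n\ge C\Big\{\frac{\log(p/\delta)}{\theta^2}+\frac{d_x}{\theta}\log\frac{eq}{d_x\theta}+\frac{d_y}{\theta}\log\frac{ep}{d_y\theta}\Big\}.$$

For lower bounds, consider pairwise Ising CRFs, where $B_s(Y_s)=Y_s\in\{\pm1\}$. Require $f_s\in\mathcal F$, $|f_s(x^{(i)})|\le1$, total absolute edge weight at most 1 at each node, and edge magnitudes at least $\theta$. Let $n^*$ be the least integer such that, on every design with $n\ge n^*$, some estimator recovers the graph of every such model with probability at least $3/4$.

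**Theorem 2.** *Let $p\ge2$ and let $\theta$ be smaller than a suitable constant.*

**(a)** *(Any class) If $0\in\mathcal F$, then*
$$c\{\theta^{-2}\log p+\operatorname{fat}(2\sqrt\theta)\}\le n^*\le C\{\theta^{-2}\log p+M(c\theta)\}.$$

**(b)** *(Hilbert balls) For a centered ball of any reproducing kernel Hilbert space, $m(\epsilon)\le7\operatorname{fat}(\epsilon)$. The bounds in (a) therefore agree up to a constant change of scale and a factor $O(\log(1/\theta))$.*

**(c)** *(Hölder balls) With constants depending on $\beta$ and $q$, $\ n^*\asymp\theta^{-2}\log p+\theta^{-q/(2\beta)}$.*

**(d)** *(Sparse linear functions) For $d$-sparse linear functions of $q\ge d\theta^{-3}$ covariates, $\ n^*\asymp\theta^{-2}\log p+\theta^{-1}d\log(q/d)$.*

The tests behind Theorem 1 are not computationally efficient. A different construction gives nearly the same sample size in polynomial time. We count evaluations of truncated two-node log-partition functions and their derivatives as unit cost.

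**Theorem 3.** *Fix $\gamma\in(0,1)$. Assume Conditions 1–3 and $\max_s\|f_s\|_\infty\le\kappa$. Suppose that every entry $z$ of every $z_{j,s}$ satisfies $\mathbb Ee^{r|z|}\le\Psi(r)<\infty$ for all $r>0$. Suppose that we are given a subspace of dimension $k\ge1$ within $\|\cdot\|_n$-distance $\theta^{(1+\gamma)/2}$ of every $f_s$. If $\theta\le\theta_0$ and*
$$n\ge C\theta^{-\gamma}\,(\theta^{-2}+k\log n)\log(nN/\delta),$$
*then $E$ can be recovered with probability at least $1-2\delta$ in time polynomial in $n$ and $N$. Here $C$ and $\theta_0$ may also depend on $\gamma$ and $\Psi$.*

**(Remark 1)** The order of the sample size in Theorem 1(b) never exceeds (1), for fixed $\delta$. With $q$ active covariates and $\theta=q^{-1/2}$, the bound (1) exceeds $q^2$, and first-order debiasing needs $q^{3/2}$ samples. Theorem 1(a) needs $O(q\log(pq))$. Theorem 3 needs at most $q^{1+\gamma}$ times logarithms.

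**(Remark 2)** For fixed $p$ and $\theta\to0$, Hölder covariate functions cost only a constant factor exactly when $\beta\ge q/4$. No logarithm is lost at the boundary, although the subspace being adjusted for then has dimension proportional to $n$.

**(Remark 3)** The tail assumption of Theorem 3 holds for pairwise Ising CRFs. It also holds for pairwise Poisson CRFs, whose nonpositive edge weights keep all conditional means below $e^\kappa$.

**(Remark 4)** We improve the response-graph conclusion of [1, Theorem 3]. Its conclusions about covariate coefficients cannot hold for arbitrary designs, since two covariates may coincide. Our constants depend on $\kappa$ in place of eigenvalue and incoherence constants, and we do not optimize this dependence. The lower bounds concern Ising responses and worst-case designs. For dense linear classes, a gap of $\log(1/\theta)$ remains.

**(Remark 5)** Resampling given a noisy, approximately sufficient statistic is due to Barber and Janson [18], whose guarantee is in total variation. Lemma 3 uses Marton's device of conditioning on a bad event [19]. Lemma 4 uses hypercontractivity [20] to limit the correlation carried by a summary, in the spirit of [21]. Theorem 3 borrows products of independent estimates from higher-order debiasing [12, 15], and separate folds for the two nuisances from [22]. The lower bounds use sign mixtures, as in [7, 17], and Wyner's random covering [23].

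## References

[1] E. Yang, P. Ravikumar, G. Allen, Z. Liu. Conditional random fields via univariate exponential families. NIPS, 2013.

[2] E. Yang, P. Ravikumar, G. Allen, Z. Liu. Graphical models via univariate exponential family distributions. JMLR, 2015.

[3] S. Chen, D. Witten, A. Shojaie. Selection and estimation for mixed graphical models. Biometrika, 2015.

[4] A. Klivans, R. Meka. Learning graphical models using multiplicative weights. FOCS, 2017.

[5] M. Vuffray, S. Misra, A. Lokhov. Efficient learning of discrete graphical models. NeurIPS, 2020.

[6] D. Smedira, A. Jayakumar, S. Misra, M. Vuffray, A. Lokhov. Finite sample bounds for learning with score matching. arXiv:2605.14168.

[7] Z. Ren, T. Sun, C.-H. Zhang, H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. Ann. Statist., 2015.

[8] M. Chen, Z. Ren, H. Zhao, H. Zhou. Asymptotically normal and efficient estimation of covariate-adjusted Gaussian graphical model. arXiv:1309.5923.

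[9] J. Wang, M. Kolar. Inference for high-dimensional exponential family graphical models. AISTATS, 2016.

[10] Z. Yang, Y. Ning, H. Liu. On semiparametric exponential family graphical models. JMLR, 2018.

[11] R. Shah, J. Peters. The hardness of conditional independence testing and the generalised covariance measure. Ann. Statist., 2020.

[12] J. Robins, L. Li, E. Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

[13] L. Liu, R. Mukherjee, W. Newey, J. Robins. Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

[14] L. Lin, F. Su, W. Mou, P. Ding, M. Wainwright. When is it worthwhile to jackknife? arXiv:2411.02909.

[15] W. Chang, A. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

[16] S. Bonhomme, K. Jochmans, M. Weidner. A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

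[17] T. Cai, M. Levine, L. Wang. Variance function estimation in multivariate nonparametric regression with fixed design. J. Multivariate Anal., 2009.

[18] R. Barber, L. Janson. Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. arXiv:2007.09851.

[19] K. Marton. A simple proof of the blowing-up lemma. IEEE Trans. Inform. Theory, 1986.

[20] R. Ahlswede, P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. Ann. Probab., 1976.

[21] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. STOC, 2019.

[22] W. Newey, J. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

[23] A. Wyner. The common information of two dependent random variables. IEEE Trans. Inform. Theory, 1975.

[24] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

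[25] D. Spielman, N. Srivastava. An elementary proof of the restricted invertibility theorem. Israel J. Math., 2012.

# Appendix

## A Proof of Theorem 1

### A.1 Reduction to One Pair

Fix $s\ne t$. Choose a constant $\kappa'\ge4\kappa^3$ such that the base measure of each sufficient statistic remains nondegenerate on $[-\kappa',\kappa']$. Let $I$ be the set of samples with $|B_s|,|B_t|\le\kappa'$.

Condition on $I$ and on all responses other than $s,t$. Restrict vectors to $I$, and put $U=B_s/\kappa'$ and $V=B_t/\kappa'$. The pairs $(U_i,V_i)$ are independent, with laws proportional to

$$\exp(a_iu+b_iv+\Delta_iuv)\,\pi_s(du)\,\pi_t(dv).\tag{4}$$

Here $\pi_s,\pi_t$ are known nondegenerate probability measures on $[-1,1]$, and $(a,b,\Delta)=(\kappa'a^{st},\kappa'a^{ts},\kappa'^2\Delta^{st})$. Let $P_a,P_b$ denote the laws of $U,V$ when $\Delta=0$.

Let $c_0=1/(4\kappa^4)$. By Condition 1 and Chebyshev's inequality, all but $c_0n$ samples lie in $I$ and have $|a_i|,|b_i|\le\kappa'^2$. This property depends only on the conditioned variables. So do the assumed bounds on $a,b,\Delta$ and on the dictionary vectors entering them. We assume these properties and use nothing else from Conditions 1 and 2.

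Write $\tau=\tau_{st}$, $w_j=w_{j,st}/\kappa$ and $\langle x,y\rangle_w=\sum_iw_ix_iy_i$. Weights $w$ always satisfy $\|w\|_\infty\le1$. Note that $\|\Delta\|_\infty\le C\tau$. For $R\subseteq I$, put

$$\Gamma_R(w)=\sum_{i\in R}w_i\operatorname{Cov}(U_i,V_i).$$

Under Condition 3, $a-\kappa'f_s$ and $b-\kappa'f_t$ lie in a known set $\mathcal G$, the absolutely convex hull of at most $N$ vectors of norm $O(\sqrt n)$. Likewise $\Delta$ lies in a constant multiple $\mathcal W$ of the absolutely convex hull of the $w_j$.

The means of $U_i$, $V_i$ and $U_iV_i$ are 1-Lipschitz in each parameter of (4), because their derivatives are covariances of variables in $[-1,1]$.

### A.2 Proof of Theorem 1

We use four lemmas. Write $D_2(P\|Q)=\log\int(dP/dQ)\,dP$, and let $\lambda\ge1$.

**Lemma 1.** *If $\tau=0$, then $\Gamma_R=0$. There is a constant $c_*>0$ such that, if $\tau>0$ and $|I\setminus R|\le c_0n$, then $\max_j|\Gamma_R(w_j)|\ge c_*n\tau$ and $\|\Delta\|\ge c_*\tau\sqrt n$.*

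**Lemma 2.** *Suppose that a known finite set $\mathcal N$ contains a point within distance $\rho\sqrt n$ of $(a,b,\Delta)$. For each $w$, there is a statistic $S(w)$ such that, with probability at least $1-Ce^{-\lambda}$,*
$$|S(w)-\Gamma_I(w)|\le C\{\sqrt{n\lambda}+\lambda+\log|\mathcal N|+n\rho^2\}.$$

**Lemma 3** (Decoupling). *Let $X,X'$ be random vectors in $[-1,1]^I$. Let $P,P'$ be product laws on this cube, with means $\mu,\nu$. Suppose*
$$D_2(P_X\|P)\le K,\qquad D_2(P_{X'}\|P')\le K,\qquad D_2(P_{XX'}\|P_X\otimes P_{X'})\le J.$$
*Then, for each $w$, with probability at least $1-2e^{-\lambda}$,*
$$|\langle X-\mu,X'-\nu\rangle_w|\le C\{\sqrt{n(J+\lambda)}+J+K+\lambda\}.$$

**Lemma 4** (Resampling). *Assume Condition 3 and $\tau\le c$. Let $0<\epsilon\le1$ and $H=M(\epsilon)+\epsilon^{-2}\log N$. There are vectors $a^0,b^0$ within distance $C\sqrt{n\epsilon}$ of $a,b$, and known kernels $U\mapsto U'$ and $V\mapsto V'$, applied independently, such that:*

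*(i) the laws of $U,U'$ have $D_2$-divergence at most $Cn(\epsilon+\tau^2)$ from $P_{a^0}$, and likewise for $V,V'$ and $P_{b^0}$;*

*(ii) the law of each of $(U',V)$, $(U,V')$ and $(U',V')$ has $D_2$-divergence at most $C\tau^2H$ from the product of its marginals.*

Take $\lambda=C\log(N/\delta)$, large enough for a union bound over all pairs and dictionary terms.

*Part (b).* Each of $a,b$ has norm $O(\sqrt n)$ and lies in one of at most $\binom q{d_x}\binom p{d_y}$ known subspaces of dimension at most $d_x+d_y$. The vector $\Delta$ is constant. Volumetric covering gives
$$\log|\mathcal N|\le C\Big\{d_x\log\frac{eq}{d_x\rho}+d_y\log\frac{ep}{d_y\rho}\Big\}.$$
With $\rho=c\sqrt\theta$, the error in Lemma 2 is at most $c_*n\theta/3$. By Lemma 1, thresholding $|S(w_j)|$ at $c_*n\theta/2$ decides the pair correctly.

*Part (a).* Let $\mu,\nu$ be the means of $P_{a^0},P_{b^0}$. Expand (3) into four weighted inner products, centering $U,U'$ at $\mu$ and $V,V'$ at $\nu$.

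The term $\langle U-\mu,V-\nu\rangle_w$ has mean $\Gamma_I(w)+\langle\mathbb EU-\mu,\mathbb EV-\nu\rangle_w$. By the Lipschitz property, the second summand is $O(n\epsilon+n\tau^2)$. Apply Hoeffding's inequality to this term, and Lemmas 3 and 4 to the other three. We obtain

$$|T(w)-\Gamma_I(w)|\le C\{\sqrt{n\lambda}+\lambda+n\epsilon+n\tau^2+\tau\sqrt{nH}+\tau^2H\}.\tag{5}$$

Choose a small constant $\tau_0$, then a much smaller constant $\eta$, and set $\epsilon=\eta\theta$. The sample size assumption gives $H\le\eta n$ and $\lambda\le\eta n\theta^2$. For $\tau\le\tau_0$, the bound (5) is then at most $c_*n\max(\theta,\tau)/3$.

Next apply Lemma 2 with $\rho=c\sqrt{\tau_0}$. Cover the node functions through a subspace of dimension $m(\sqrt\epsilon)$, which is accurate enough when $\eta$ is small. Cover $\mathcal G$ and $\mathcal W$ by Maurey's lemma: the absolutely convex hull of $N$ vectors of norm at most 1 has a $\rho$-net of log-size $O(\rho^{-2}\log N)$. Since $\rho$ is constant, $\log|\mathcal N|\le C\{M(\epsilon)+\log N\}$. The error of $S$ is therefore at most $c_*n\tau_0/3$.

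Declare an edge if
$$\max_j|S(w_j)|\ge c_*n\tau_0/2\qquad\text{or}\qquad\max_j|T(w_j)|\ge c_*n\theta/2.$$
By Lemma 1, neither inequality holds when $\tau=0$. The first holds when $\tau\ge\tau_0$, and the second when $\theta\le\tau<\tau_0$. ∎

### A.3 Proof of Lemma 1

Drop the index $i$. Let $\mathbb E_0$ refer to (4) with $\Delta=0$, and let tildes denote an independent copy. Symmetrization gives

$$\operatorname{Cov}(U,V)=\frac{\mathbb E_0\big[(U-\tilde U)(V-\tilde V)\big(e^{\Delta(UV+\tilde U\tilde V)}-e^{\Delta(U\tilde V+\tilde UV)}\big)\big]}{4(\mathbb E_0e^{\Delta UV})^2}.$$

The two exponents differ by $\Delta(U-\tilde U)(V-\tilde V)$. By the mean value theorem,
$$\Delta\operatorname{Cov}(U,V)\ge e^{-4|\Delta|}\Delta^2\operatorname{Var}_0(U)\operatorname{Var}_0(V).$$
The right side is always nonnegative, and is at least $c\Delta^2$ when $|a|,|b|\le\kappa'^2$.

Return to vectors. We have $\|\Delta^{st}\|_\infty\le\kappa\tau$, and its squared norm over all samples is at least $n\tau^2/\kappa^2$. Deleting any $2c_0n$ coordinates leaves at least $n\tau^2/(2\kappa^2)$. This gives the bound on $\|\Delta\|$ and shows $\Gamma_R(\Delta)\ge cn\tau^2$. Finally, $\Gamma_R(\Delta)\le C\tau\max_j|\Gamma_R(w_j)|$ by linearity. ∎

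### A.4 Proof of Lemma 2

Let $y=(U,V)$ and $\bar y=\mathbb Ey$. Each point of $\mathcal N$ determines a candidate mean $y'=(\mu',\nu')$, and one candidate is within $C\rho\sqrt n$ of $\bar y$. Let $\hat y=(\hat\mu,\hat\nu)$ be the candidate nearest to $y$. Set $S(w)=\langle U-\hat\mu,V-\hat\nu\rangle_w$ and $\lambda'=\lambda+\log|\mathcal N|$.

By Hoeffding's inequality and a union bound, the quantities
$$\langle y-\bar y,y'-\bar y\rangle,\qquad\langle U-\mathbb EU,\nu'-\mathbb EV\rangle_w,\qquad\langle V-\mathbb EV,\mu'-\mathbb EU\rangle_w$$
have magnitude at most $C\sqrt{\lambda'}\|y'-\bar y\|$ for all candidates. Comparing $\hat y$ with the best candidate gives $\|\hat y-\bar y\|^2\le C(\lambda'+n\rho^2)$.

Expand $S(w)$ about $\bar y$. The leading term is $\Gamma_I(w)+O(\sqrt{n\lambda})$ by Hoeffding's inequality. The other three are $O(\lambda'+n\rho^2)$. ∎

### A.5 Proof of Lemma 3

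First consider any joint law $Q$ of $(X,X')$, with mutual information $I_Q$. Let $\mathcal H_i$ be generated by the coordinates of both vectors before $i$. The chain rule gives $\sum_iI_Q(X_i;X_i'\mid\mathcal H_i)\le I_Q$. By the Pinsker and Cauchy–Schwarz inequalities,
$$\sum_i\mathbb E_Q|\operatorname{Cov}_Q(X_i,X_i'\mid\mathcal H_i)|\le\sqrt{2nI_Q}.$$
The chain rule and Pinsker's inequality also give
$$\sum_i\mathbb E_Q\big(\mathbb E_Q[X_i\mid\mathcal H_i]-\mu_i\big)^2\le2\,\mathrm{KL}(Q\|P\otimes P'),$$
and the same bound holds for $X'$. Split each conditional product moment into a covariance and a product of means. This yields

$$|\mathbb E_Q\langle X-\mu,X'-\nu\rangle_w|\le\sqrt{2nI_Q}+2\{I_Q+\mathrm{KL}(Q_X\|P)+\mathrm{KL}(Q_{X'}\|P')\}.\tag{6}$$

Suppose the event $\{\langle X-\mu,X'-\nu\rangle_w>x\}$ has probability at least $e^{-\lambda}$. Let $Q$ be $P_{XX'}$ conditioned on it, so that $\mathrm{KL}(Q\|P_{XX'})\le\lambda$. The Donsker–Varadhan inequality gives, for any laws,
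$$\mathrm{KL}(Q\|P_2)\le2\,\mathrm{KL}(Q\|P_1)+D_2(P_1\|P_2).$$
Hence $I_Q\le\mathrm{KL}(Q\|P_X\otimes P_{X'})\le2\lambda+J$. Both marginal divergences in (6) are at most $2\lambda+K$. Thus (6) bounds $x$ as claimed. Replacing $w$ by $-w$ handles the lower tail. ∎

### A.6 Proof of Lemma 4

We construct $U'$. The construction of $V'$ is the same.

*The summary.* Choose best approximating subspaces of dimensions at most $1,2,4,\dots$ for the admissible node functions, and take their partial sums. Restricting to $I$ gives nested spaces $\mathcal L_0\supseteq\mathcal L_1\supseteq\cdots$, eventually zero, with $\dim\mathcal L_j\le4m(2^j\sqrt\epsilon)$. The vector $f=\kappa'f_s$ is within distance $C2^j\sqrt{n\epsilon}$ of $\mathcal L_j$.

Let $\Pi_j$ project onto $\mathcal L_j\cap\mathcal L_{j+1}^\perp$, and put
$$A=\sum_j4^j\Pi_j,\qquad h=\sum_j4^{-j}\Pi_jf,\qquad\Sigma=\mathrm{Id}+4A^2.$$
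Since $\|\Pi_jf\|\le C2^j\sqrt{n\epsilon}$, we have $\|h\|^2+\|f-Ah\|^2\le Cn\epsilon$. Summation by parts gives
$$\log\det\Sigma\le C\sum_j(j+1)(\dim\mathcal L_j-\dim\mathcal L_{j+1})\le CM(\epsilon).$$
Write $a=f+g$ with $g\in\mathcal G$, and set $a^0=Ah+g$.

We next use the dual Sudakov inequality [24, Section 3.3]. For a seminorm $|\cdot|_*$ and a standard Gaussian vector $G$, it covers the Euclidean unit ball by $\exp\{C(\mathbb E|G|_*/r)^2\}$ seminorm balls of radius $r$.

Take $|u|_*=\sup_{g'\in\mathcal G}|\langle g',u\rangle|$, for which $\mathbb E|G|_*\le C\sqrt{n\log N}$. We obtain a partition of $[-1,1]^I$ into $N'$ cells of seminorm diameter at most $n\epsilon$, with $\log N'\le C\epsilon^{-2}\log N$.

The summary is
$$Z=(Z_1,Z_2)=(\text{the cell of }U,\ AU+G).$$
Draw $U'$ from the conditional law of $U$ given $Z$, computed as if $U\sim P_0=\pi_s^{\otimes I}$. This kernel involves no unknown parameter.

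*Proof of (i).* Relative to the $i$th factor of $P_{a^0}$, the density of $U_i$ is proportional to $e^{\varphi}$, where $\varphi$ has oscillation at most $2|a_i-a_i^0|+2|\Delta_i|$. Hoeffding's lemma and Jensen's inequality bound $\log\{\mathbb Ee^{2\varphi}/(\mathbb Ee^\varphi)^2\}$ by half the squared oscillation. Summing over $i$ proves the claim for $U$.

Choose a point $u_{Z_1}$ in each cell. Start with the law of $(U,Z)$ under $P_0$, and tilt it by $\exp\{\langle h,Z_2\rangle+\langle g,u_{Z_1}\rangle\}$. The resulting law $\tilde P$ has three properties:

- The tilt depends only on $Z$, so $U'$ and $U$ have the same law under $\tilde P$.
- The density of $\tilde P_U$ relative to $P_{a^0}$ lies in $[e^{-2n\epsilon},e^{2n\epsilon}]$.
- Given $U$, the vector $Z_2$ has law $N(AU+h,\mathrm{Id})$.

By data processing,
$$D_2(P_{U'}\|P_{a^0})\le2n\epsilon+D_2(P_{UZ}\|\tilde P)\le4n\epsilon+\|h\|^2+D_2(P_U\|P_{a^0}).$$
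This proves (i).

*Proof of (ii).* The density of $(U_i,V_i)$ relative to the product of its marginals differs from 1 by at most $\varrho=e^{4\|\Delta\|_\infty}-1$. We have $\varrho\le C\tau\le1/2$.

Let $r=1/(1-\varrho^2)$, and let $F\ge0$ satisfy $\mathbb EF(U_i)=1$. Then $|\mathbb E[F\mid V_i]-1|\le\varrho\|F-1\|_1$. By the Pinsker and Jensen inequalities,
$$\|\mathbb E[F\mid V_i]\|_2^2\le1+\varrho^2\|F-1\|_1^2\le\exp(2\varrho^2\mathbb EF\log F)\le\|F\|_r^2.$$
Since $r\le2$, Minkowski's integral inequality extends this bound to products. Thus $\|\mathbb E[F(U)\mid V]\|_2\le\|F\|_r$ for all $F\ge0$.

Let $F_z(u)$ be the density of $Z$ at $z$ given $U=u$. Use $\|F\|_r\le\|F\|_1^{1-2\varrho^2}\|F\|_2^{2\varrho^2}$, Hölder's inequality, and $\int\|F_z\|_1dz=1$. They give

$$e^{D_2(P_{ZV}\|P_Z\otimes P_V)}\le\int\frac{\|F_z\|_r^2}{\|F_z\|_1}\,dz\le\Big(\int\|F_z\|_2\,dz\Big)^{4\varrho^2}.\tag{7}$$

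Let $Q$ be the density of a uniform cell paired with an independent $N(A\mathbb EU,\Sigma)$ vector. Put $\bar U=U-\mathbb EU$ and $\Omega=A\Sigma^{-1}A\preceq\mathrm{Id}/4$. Cauchy–Schwarz and Gaussian integration give
$$\Big(\int\|F_z\|_2\,dz\Big)^2\le\mathbb E\int\frac{F_z(U)^2}{Q(z)}\,dz\le N'\sqrt{\det\Sigma}\ \mathbb Ee^{\bar U^\top\Omega\bar U}.$$
Write $e^{\bar U^\top\Omega\bar U}=\mathbb E_Ge^{\langle\sqrt{2\Omega}G,\bar U\rangle}$ and apply Hoeffding's lemma. The last expectation is then at most $\det(\mathrm{Id}-2\Omega)^{-1/2}\le\sqrt{\det\Sigma}$.

The divergence in (7) is therefore at most $2\varrho^2\log(N'\det\Sigma)\le C\tau^2H$. Data processing proves (ii) for $(U',V)$ and $(U',V')$. The remaining case is symmetric. ∎

## B Proof of Theorem 2

These Ising models satisfy Conditions 1–3 surely, with $\kappa=2$. The upper bounds in (a) and (d) follow from Theorem 1. For (d), take $d_y=\min(p,\lfloor1/\theta\rfloor)$ and use $x\log(ep/x)\le\log(ep)$ for $x=d_y\theta\le1$.

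*Lower bound in (a).* Set all $f_s=0$. Compare the empty graph with a uniformly chosen single edge of weight $\theta$. The chi-squared divergence of the mixture is
$$\binom p2^{-1}\{(1+\tanh^2\theta)^n-1\},$$
which is at most $1/4$ when $n\le c\theta^{-2}\log p$. The total variation distance is then at most $1/4$, so the worst-case error is at least $3/8$.

Next take a design witnessing $\operatorname{fat}(2\sqrt\theta)$. Choose $\epsilon\le2\sqrt\theta$ with $\tanh^2\epsilon=\tanh\theta$. In the empty graph, let $f_1=f_2$ take independent uniform values $\pm\epsilon$ on the design. This mixture is exactly the model with no fields and the edge $\{1,2\}$ of weight $\theta$. This proves (a). Part (c) follows from Section 2.1.

*Part (b).* Rescale the kernel so that the ball has radius 1. On a design with Gram matrix $K$, the class is $\{K^{1/2}u:\|u\|\le1\}$. Let $k$ eigenvalues of $K$ be at least $n\epsilon^2$. Their eigenspace approximates the class within $\epsilon$, so it suffices to show $k\le7\operatorname{fat}(\epsilon)$.

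The restricted invertibility theorem [25] states that, if $\sum_{i\le n}o_io_i^\top=\mathrm{Id}_k$, then some $\lfloor k/4\rfloor$ of the $o_i$ have Gram matrix at least $(k/4n)\mathrm{Id}$. Apply it to the rows of the matrix of leading eigenvectors. It gives a set $S$ of that size with $K_{SS}\succeq(\epsilon^2k/4)\mathrm{Id}$.

Every $y\in[-\epsilon,\epsilon]^S$ has $y^\top K_{SS}^{-1}y\le1$ and so is realized by the ball. Hence $\operatorname{fat}(\epsilon)\ge\lfloor k/4\rfloor$. If $k\ge1$, some $K_{ii}\ge\epsilon^2$, so also $\operatorname{fat}(\epsilon)\ge1$. The claim follows.

*Lower bound in (d).* Only nodes 1 and 2 will have fields. Put
$$y=q/d,\qquad b=\Big\lfloor\frac{\log y}{100\theta}\Big\rfloor,\qquad\rho=\frac{\tanh\theta}{\tanh^2(1/2)}\le5\theta.$$
Use $k=\lceil d/2\rceil$ blocks of $b$ samples, so that $n\ge c\theta^{-1}d\log y$.

Consider the channel that takes latent signs $(\sigma,\sigma')$ and outputs independent responses with fields $(\sigma/2,\sigma'/2)$. Its four output laws lie in the interior of the simplex spanned by the four product laws with fields $(\pm1,\pm1)$. For small $\theta$, each is therefore also a mixture of models with edge weight $\theta$ and fields $(\pm1,\pm1)$.

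For $u\in\{\pm1\}^b$, let $Q_u$ make all latent signs in a block independent, with $\mathbb E\sigma_i=\mathbb E\sigma_i'=\sqrt\rho\,u_i$. Its output is an empty-graph model with both fields proportional to $u$ and bounded by 1. Let $Q$ be the average of all the $Q_u$. Its output is the model with edge weight $\theta$ and no fields.

We have $\int dQ_u^2/dQ\le\{(1+\rho)^2/(1-\rho)\}^b\le e^{4\rho b}\le y^{1/5}$. An average $\bar Q$ over $\lfloor y/2\rfloor$ independent uniform words $u$ thus has expected chi-squared divergence at most $4y^{-4/5}$ from $Q$. Fix words for which $\alpha=\mathrm{TV}(\bar Q,Q)\le y^{-2/5}$. Since $1/\theta\le y^{1/3}$,
$$\alpha b\le y^{-1/15}\log y/100<1/8.$$
The Jordan decomposition supplies probability laws $Q_\pm$ with $\bar Q+\alpha Q_-=Q+\alpha Q_+$.

Give each block one covariate per chosen word and one indicator per sample. This uses at most $q$ covariates. Define two priors, treating the blocks independently:

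- **No edge.** With probability $1/(1+\alpha)$, use a uniformly chosen word. Otherwise use the indicators to reproduce the output of $Q_-$.
- **Edge of weight $\theta$.** With probability $1/(1+\alpha)$, use no field. Otherwise use the indicators to reproduce the output of $Q_+$.

The two mixtures coincide. Under either prior, exceeding sparsity $d$ requires at least $k$ active indicators. Their expected number is at most $k\alpha b$, so this has probability at most $1/8$. Every estimator therefore errs with probability at least $3/8$ on some $d$-sparse model. ∎

## C Proof of Theorem 3

### C.1 Notation

We use the reduction of Section A.1. Set
$$L=\lceil4/\gamma\rceil,\qquad\lambda=C\log(nN/\delta),\qquad\Lambda=1+r^{-1}\log(\Psi(r)/\theta^2).$$
In this appendix, $x\lesssim y$ means $x\le e^{C\Lambda}y$, with $C$ independent of $r$. Only a bounded number of these factors occur. By choosing $r\ge1$ large and then $\theta_0$ small, we make every product of them that occurs at most $\theta^{-\gamma/4}$.

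An event is *likely* if it fails with probability at most $CnNe^{-\lambda}$. A vector $\xi$ is *sub-Gaussian* if $\log\mathbb Ee^{\langle x,\xi\rangle}\lesssim\|x\|^2$ for all $x$.

Each entry $z$ of a vector $z_{j,s}$ satisfies $\mathbb Ee^{(|z|-\Lambda)_+}\le1+\theta^2$. By Chernoff's bound, applied before conditioning, it is likely that clipping to $[-\Lambda,\Lambda]$ changes each relevant vector by at most $2n\theta^2$ in $\ell_1$ norm.

Define $a^0,b^0$ as $a,b$ with these clipped vectors, and redefine $\mathcal G$ accordingly. Then $\|a^0\|_\infty\le A:=C\Lambda$ and $\|a-a^0\|_1\le Cn\theta^2$, and likewise for $b^0$.

Let $\phi(x)$ be the mean of $\pi_s$ tilted by $e^{xu}$, and put
$$\mu=\phi(a^0),\qquad\mathcal E=\sqrt{n\lambda}+n\tau^2+n\theta^{1+\gamma}.$$
The means are bounded and Lipschitz, so $\|\mathbb EU-\mu\|^2\le C\mathcal E$.

On $[-A,A]$ we have $e^{-C\Lambda}\le\phi'\le1$. On the complex strip $|\operatorname{Im}x|\le1$, $\phi$ is analytic and bounded by $1/\cos1<2$. Cauchy's estimate gives $|\phi^{(j)}|/j!\le2$ on the real line.

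### C.2 The Algorithm

We maintain a decreasing working set $R$, initially $I$. Vectors are restricted to its current value.

*Pruning.* Let $O$, with rows $o_i$, be an orthonormal basis matrix for the given subspace. Put $H_R=n^{-2}\mathrm{Id}+\sum_{i\in R}o_io_i^\top$ and $\ell=6k\log n/(c_0n)$. To *prune*, repeatedly delete any $i\in R$ with $o_i^\top H_R^{-1}o_i>\ell$.

Each such deletion multiplies $\det H_R$ by at most $e^{-\ell}$. The determinant never increases and stays in $[n^{-2k},2^k]$. Thus all prunings together delete at most $c_0n/2$ samples.

Let $\mathcal L_R$ be spanned by the left singular vectors of $O_R$ with singular values at least $1/n$, and let $\Pi$ project onto it. After pruning, $\Pi_{ii}\le2\ell$. Discarding the smaller singular values moves a vector of the given subspace by at most $1/n$ times its norm. Hence some $a^1\in\mathcal L_R+\mathcal G$ satisfies $\|a^1-a^0\|^2\le C\mathcal E$.

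*Combining estimates.* Set $\sigma=e^{C\Lambda}\sqrt{\ell\lambda}$, with $C$ sufficiently large. The sample size gives $\sigma^2\le\theta^{\gamma/2}$. Consequently $\sigma\le1/6$ and $n\sigma^{2L}\le\mathcal E$. Let $[x]$ denote clipping to $[-3\sigma,3\sigma]$.

Given estimates $\hat a^{(0)},\dots,\hat a^{(L)}$, let $h$ be $\hat a^{(0)}$ clipped to $[-A,A]$. Let $W=\operatorname{diag}\phi'(h)$, and define entrywise

$$\hat Q=\sum_{j=2}^L\frac{\phi^{(j)}(h)}{j!}\prod_{l=1}^j[\hat a^{(l)}-h],\qquad\hat\mu=\phi(h)+W[\hat a^{(1)}-h]+\hat Q.\tag{8}$$

Let $\psi_i$ be the continuous function with $\psi_i(h_i)=\phi(h_i)$ and the following slope. Within distance $3\sigma$ of $h_i$, the slope is $\phi'(h_i)$. Elsewhere it is $\phi'$ evaluated at the argument clipped to $[-A,A]$.

*A step.* Prune $R$. Draw a fold $F\subseteq R$ by including each index independently with a constant probability $\rho$. Compute (8), and output

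$$\hat a=\arg\min_{x\in\mathcal L_R+\mathcal G}\sum_{i\in R}\int_0^{x_i}(\psi_i(u)-y_i)\,du,\qquad y=\hat\mu-\hat Q+\rho^{-1}1_F(U-\hat\mu).\tag{9}$$

Then remove $F$ from $R$.

*Runs.* A run of depth 0 outputs zero. A run of depth $d$ performs $L+1$ successive runs of depth $d-1$, followed by one step using their outputs.

Perform $L+1$ runs of depth $L$ for $U$, and another $L+1$ for $V$, all sharing the working set. Combine them by (8) into $\hat\mu$ and $\hat\nu$. On the final working set, compute
$$T(w)=\langle U-\hat\mu,V-\hat\nu\rangle_w.$$

The number of steps depends only on $L$. For small constant $\rho$, it is likely that the folds remove at most $c_0n/2$ samples, so Lemma 1 applies. Folds and working sets do not depend on $U,V$. Given all folds, runs with disjoint folds are therefore independent.

### C.3 Proof of Theorem 3

Write $\mathcal R(x)=\phi(h+x)-\phi(h)-Wx$.

**Lemma 5.** *Let $\hat a^{(l)}=a^0+\xi^{(l)}+v^{(l)}$ for $0\le l\le L$. Suppose the pairs $(\xi^{(l)},v^{(l)})$ are independent and each $\xi^{(l)}$ is sub-Gaussian. Put $\bar v=\sum_l|v^{(l)}|$. There are vectors $\zeta,\zeta'$, sub-Gaussian given the pair with $l=0$, such that whenever all $\|\xi^{(l)}\|_\infty\le\sigma$, entrywise,*
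$$\hat Q=\mathcal R([a^0-h])+\zeta'+O(\sigma\bar v+\sigma^{L+1}),$$
$$\hat\mu=\mu+\zeta+e,\qquad|e|\le C\min(1,\bar v+\sigma^{L+1}).$$

**Lemma 6.** *A run of depth $d\le L$ outputs $a^0+\xi+v$, where $\xi,v$ depend only on the folds drawn so far and on the data in that run's folds. Given all folds, $\xi$ is sub-Gaussian. It is likely that $\|\xi\|_\infty\le\sigma$ and $\|v\|^2\lesssim n\sigma^{2d}+\mathcal E$.*

By these lemmas, $\hat\mu-\mathbb EU=\zeta_1+e_1$ and $\hat\nu-\mathbb EV=\zeta_2+e_2$, where it is likely that $\|e_1\|^2+\|e_2\|^2\lesssim\mathcal E$. Given the folds, the two pairs are independent and each $\zeta_j$ is sub-Gaussian.

The estimates $\hat\mu,\hat\nu$ are bounded and use no data from the final $R$. By Hoeffding's inequality, it is likely that $T(w)-\Gamma_R(w)$ is within $C\sqrt{n\lambda}$ of
$$\langle\zeta_1,\hat\nu-\mathbb EV\rangle_w+\langle e_1,\zeta_2\rangle_w+\langle e_1,e_2\rangle_w.$$
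Independence and sub-Gaussianity control the first two terms, and Cauchy–Schwarz controls the third. Thus $|T(w)-\Gamma_R(w)|\lesssim\mathcal E$.

For $\tau\le\tau_0:=e^{-C\Lambda}$, with $C$ large, this error is at most $c_*n\max(\theta,\tau)/3$. Thresholding $\max_j|T(w_j)|$ at $c_*n\theta/2$ handles these pairs, including all non-edges.

For stronger edges, maximize the likelihood (4) over the following convex set. Both fields have sup norm at most $A$ and lie within distance $C\sqrt{n\theta}$ of the given subspace plus $\mathcal G$. The interaction lies in $\mathcal W$. This set contains $(a^0,b^0,\Delta)$.

The functions $1,u,v,uv$ are linearly independent under $\pi_s\otimes\pi_t$, and all one-sample densities in this set are at least $e^{-C\Lambda}$. The log-likelihood is therefore $e^{-C\Lambda}$-strongly concave.

Its gradient at $(a^0,b^0,\Delta)$ is a bounded sub-Gaussian vector plus a vector of norm $O(\theta\sqrt n)$. Apply Hoeffding's inequality along a basis of the subspace and along the generators of $\mathcal G,\mathcal W$. Use Cauchy–Schwarz for the remaining terms. Comparing likelihoods then shows that it is likely that
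$$\|\hat\Delta-\Delta\|^2\lesssim\sqrt{nk\lambda}+n\sqrt\theta\lesssim n\theta^{\gamma/2}.$$
By our choice of $r$ and $\theta_0$, this gives $\|\hat\Delta-\Delta\|\le c_*\tau_0\sqrt n/3$.

Also declare an edge whenever $\|\hat\Delta\|\ge c_*\tau_0\sqrt n/2$. By Lemma 1, this detects every edge with $\tau\ge\tau_0$ and no non-edge. A union bound proves correctness.

Each pair requires linear algebra and a bounded number of strongly convex programs of polynomial size. Solving them deterministically to within distance 1 preserves all the bounds. ∎

### C.4 Proof of Lemma 5

Let $u=a^0-h$, and let $u^0$ be $u$ clipped to $[-\sigma,\sigma]$. On the stated event, $|u|\le\sigma+|v^{(0)}|$. Hence
$$|u-u^0|\le\bar v,\qquad\big|[\hat a^{(l)}-h]-(u^0+\xi^{(l)})\big|\le\bar v.$$

Let $Q$ be the multi-affine polynomial in $L$ variables that defines $\hat Q$. On $[-3\sigma,3\sigma]^L$, its partial derivatives are $O(\sigma)$. Thus
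$$\hat Q=Q(u^0+\xi^{(1)},\dots,u^0+\xi^{(L)})+O(\sigma\bar v).$$
Telescoping writes the first term as $Q(u^0,\dots,u^0)+\zeta'$, where $\zeta'=\sum_{l=1}^Lq_l\xi^{(l)}$. Each $q_l$ is a partial derivative of $Q$ and depends only on $h,u^0,\xi^{(1)},\dots,\xi^{(l-1)}$.

Define $q_l$ using clipped arguments. This changes nothing on the stated event and makes $q_l$ bounded everywhere. Successive conditioning then shows that $\zeta'$ is sub-Gaussian given the pair with $l=0$.

Taylor's theorem gives $Q(u^0,\dots,u^0)=\mathcal R(u^0)+O(\sigma^{L+1})$. Also $\mathcal R(u^0)=\mathcal R([u])+O(\sigma\bar v)$. This proves the first claim.

Substituting into (8) gives $\hat\mu=\phi(h+u^0)+\zeta+O(\bar v+\sigma^{L+1})$, where $\zeta=W\xi^{(1)}+\zeta'$. Finally, $|\phi(h+u^0)-\mu|\le\bar v$, and $\hat\mu,\mu,\zeta$ are all bounded on the stated event. ∎

### C.5 Proof of Lemma 6

At depth 0, take $\xi=0$ and $v=-a^0$. For the inductive step, apply Lemma 5 to the child runs, given the folds.

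Put $\chi=1-\rho^{-1}1_F$ and
$$\omega=\chi\zeta-\zeta'+\rho^{-1}1_F(U-\mathbb EU).$$
Given the folds and child 0, $\omega$ is a sum of three sub-Gaussian vectors, and is sub-Gaussian by Hölder's inequality.

With $G$ an orthonormal basis matrix of $\mathcal L_R$, define
$$\xi=G(G^\top WG)^{-1}G^\top\omega.$$
The matrix applied to $\omega$ is fixed under this conditioning. Its operator norm is $\lesssim1$, and its rows have norm $\lesssim\sqrt\ell$. Thus $\xi$ is sub-Gaussian, and it is likely that $\|\xi\|_\infty\le\sigma$. The constants here do not depend on $\sigma\le1/6$, so its earlier choice is not circular. Moreover, $\omega-W\xi$ is sub-Gaussian and orthogonal to $\mathcal L_R$.

By construction, $\psi(a^0)=\mu-\mathcal R([a^0-h])$. Lemma 5 and (9) therefore give
$$y-\psi(a^0)=\omega+\chi e+\rho^{-1}1_F(\mathbb EU-\mu)+O(\sigma\bar v+\sigma^{L+1}).$$

We also have $|\psi(a^0+\xi)-\psi(a^0)-W\xi|\le C\sigma\bar v$ entrywise. Indeed, where $\bar v_i\le\sigma$, both arguments lie within $3\sigma$ of $h_i$, and the expression vanishes. Elsewhere, the slope between the arguments differs from $\phi'(h_i)$ by at most $C(2\sigma+\bar v_i)\le3C\bar v_i$.

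Since $\psi$ is 1-Lipschitz, it follows that

$$y-\psi(a^1+\xi)=(\omega-W\xi)+\chi e+e',\qquad\|e'\|^2\lesssim\sigma^2\|\bar v\|^2+\mathcal E.\tag{10}$$

The point $a^1+\xi$ is feasible in (9). Set $x=\hat a-a^1-\xi$, which is the sum of an element of $\mathcal L_R$ and some $g\in2\mathcal G$. Optimality, the lower bound on the slopes of $\psi$, and (10) give
$$\|x\|^2\lesssim\langle\omega-W\xi,g\rangle+\langle\chi e,(\mathrm{Id}-\Pi)g\rangle+\langle\Pi(\chi e)+e',x\rangle.$$

The vector $e$ is determined before $F$ is drawn and is bounded on the event of Lemma 5. Given that past, the entries of $\chi$ are independent, centered and bounded. A union bound over the generators of $\mathcal G$ shows that the first two terms are likely $\lesssim\sqrt{n\lambda}$. Hoeffding's inequality for Euclidean vectors shows that it is likely that
$$\|\Pi(\chi e)\|\le C\Big(\lambda\sum_i\Pi_{ii}e_i^2\Big)^{1/2}\le C\sigma\|e\|.$$

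Consequently $\|x\|^2\lesssim\sigma^2\|\bar v\|^2+\mathcal E$. With $v=x+a^1-a^0$, the inductive hypothesis gives $\|v\|^2\lesssim n\sigma^{2d}+\mathcal E$. The dependence claim follows directly from the definitions. ∎
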